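# Primal-dual distributed optimization with unequal gains: Sharp limits over digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Antsaklis and Lin proved that a continuous-time primal-dual algorithm minimizes a strongly convex sum of smooth nonconvex costs over any strongly connected digraph, provided that the agents share gains with $\alpha^2>4\beta$ and the gradient gain is small. We determine how far this guarantee extends when $\alpha$ and $\beta$ differ between agents. We first show that it holds over all strongly connected digraphs if and only if the permitted gain pairs lie on one line that avoids the region $\alpha^2<4\beta$. Arbitrarily small mismatch can therefore cause divergence. We then fix nominal gains with $\alpha^2>4\beta$ and find the least number of agents at which a small mismatch $\varepsilon$ can destroy the guarantee, up to constants depending on the nominal gains. This number is governed by Diophantine approximation. For rational nominal gains, it has order $\varepsilon^{-1}$ if $\alpha^2-4\beta$ is the square of a rational number, and order $\varepsilon^{-4/3}$ otherwise.

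*Key words:* Distributed optimization, primal-dual algorithm, gain mismatch, dissipativity, Diophantine approximation.

## 1 Introduction

Primal-dual dynamics allow a network of agents to minimize a sum of private costs by exchanging states with their neighbors. The continuous-time algorithm of Wang and Elia [2] was extended to weight-balanced digraphs in [3], where it was also shown that directed communication can cause divergence unless a gain is tuned. Primal-dual methods for nonconvex local costs were analyzed in [4]. Recently, Li, Antsaklis and Lin [1] treated nonconvex local costs over weight-unbalanced digraphs. If the proportional gain $\alpha$ and the integral gain $\beta$ satisfy $\alpha^2>4\beta$, their algorithm converges exponentially once the gradient gain is small enough or the edge weights are scaled up.

Dissipativity arguments study such algorithms one component at a time [5], [6]. In [1], the algorithm is split into a linear network subsystem and a gradient feedback. The storage function of the linear part has two parameters $p_1,p_2$, which are tied to the gains by the equality $\alpha p_2-\beta=p_1$. This costs nothing when all agents have the same gains. However, each agent implements its own gains, and the inequality $\alpha^2>4\beta$ survives small errors while the equality does not. It is therefore natural to ask whether a better analysis can dispense with the equality.

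Heterogeneous networks have a large stability literature. Sufficient conditions follow from frequency-domain criteria [7], from matrix phases [8] and, for optimization algorithms, from local dissipativity [6]. Some consensus protocols lose stability as the network grows, even with identical agents [9]. Serial consensus [10] avoids this, and the linear subsystem of [1] is an instance of it. Converse passivity theorems [11] derive passivity from stability against a whole class of feedback systems. To our knowledge, these works give neither the exact sets of unequal gains that the algorithm of [1] tolerates nor the network size at which a given mismatch becomes harmful.

We settle both questions for smooth costs with a strongly convex sum, keeping the gradient gain common to all agents.

- We show that the equality in [1] is necessary. A set of gain pairs preserves the convergence guarantee over all strongly connected digraphs if and only if all its members satisfy $\alpha p_2-\beta=p_1$ for the same $p_2>0$ and $p_1\ge p_2^2$. Otherwise there are a directed ring and quadratic costs for which neither the gradient gain nor a uniform scaling of the weights can prevent divergence.

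- For fixed nominal gains with $\alpha^2>4\beta$ and small mismatch $\varepsilon$, we prove that the smallest network on which the guarantee fails has size of order
$$
\min_{p\in\mathbb Z,\ q\in\mathbb N}\Big(\frac q\varepsilon+\frac{|\nu-p/q|}{\varepsilon^2}\Big),\qquad \nu=\frac{\alpha}{2\sqrt{\alpha^2-4\beta}}-\frac12 .
$$
The lower bound covers all strongly connected digraphs with arbitrary weights. The matching examples are weight-balanced, and use one value of $\beta$ and two values of $\alpha$.

Section 2 collects background, and Section 3 states the problem and the algorithm. Section 4 proves the two theorems. Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

This section fixes notation and recalls the standard facts used later.

*Notation*: We write $\mathbb N=\{1,2,\dots\}$, $\mathrm i$ for the imaginary unit, $(\cdot)^*$ for the conjugate transpose, and $e_1,e_2$ for the standard basis of $\mathbb R^2$. Vector norms are Euclidean. In results about nominal gains $(\alpha,\beta)$, the letters $c,C$ denote positive constants that depend only on these gains and may change between occurrences. The relation $u\asymp v$ means $cv\le u\le Cv$.

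*Graph Theory*: A digraph on $\mathcal V=\{1,\dots,N\}$ has weights $a_{ij}\ge0$, with $a_{ii}=0$. Agent $i$ listens to agent $j$ when $a_{ij}>0$. The Laplacian acts on scalar or vector data by $(Lw)_i=\sum_ja_{ij}(w_i-w_j)$. The digraph is weight-balanced if $\sum_j a_{ij}=\sum_j a_{ji}$ for every $i$. In a *directed ring*, agent $i$ listens only to agent $i+1$ modulo $N$, with unit weight.

**Lemma 1** (see [1, Lemma 1]). *For a strongly connected digraph, the kernel of $L$ consists of the constant vectors, and all nonzero eigenvalues of $L$ have positive real part. There is a positive vector $r$ with $r^\top L=0$ and $\sum_ir_i=1$.*

*Markov Chains*: Let $X_t$ be the right-continuous chain that jumps from $i$ to $j$ at rate $a_{ij}$. If each $\phi_i(t)$ is continuously differentiable, Dynkin's formula states that
$$
Z_t=\phi_{X_t}(t)-\phi_{X_0}(0)-\int_0^t(\dot\phi-L\phi)_{X_\tau}(\tau)\,\mathrm d\tau
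$$
is a martingale. The mean square of an increment of $Z$ equals the expected sum of its squared jumps over that interval. Doob's inequality gives $\mathbb E\sup_{t\le\tau\le t'}\|Z_\tau-Z_t\|^2\le4\,\mathbb E\|Z_{t'}-Z_t\|^2$. See [12].

*Rational Approximation*: Dirichlet's theorem states that for real $\nu$ and $B\ge1$ there are coprime integers $p,q$ with $1\le q\le B$ and $|q\nu-p|\le1/B$. A number $\nu$ is *badly approximable* if $\inf_{p,q}q|q\nu-p|>0$. Every quadratic irrational has this property. For almost every $\nu$, one has $\inf_{p,q}q^\tau|q\nu-p|>0$ for all $\tau>1$. See [13].

## 3 Formulation and algorithm

We now give each agent its own gains, and relate convergence to the spectrum of the linear subsystem.

The agents seek the minimizer $x^\star$ of $\sum_if_i(x)$ over $x\in\mathbb R^m$, under the hypotheses of [1].

**Assumption 1.** Every $\nabla f_i$ is globally Lipschitz, and $\sum_if_i$ is $\mu$-strongly convex for some $\mu>0$.

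**Assumption 2.** The communication digraph is strongly connected.

Agent $i$ runs
$$
\dot x_i=-\frac{\gamma}{r_i}\nabla f_i(x_i)-(Lz)_i-\alpha_i(Lx)_i,\qquad \dot z_i=\beta_i(Lx)_i, \tag{1}
$$
where $\alpha_i,\beta_i,\gamma>0$. The algorithm of [1] is the case $(\alpha_i,\beta_i)=(\alpha,\beta)$.

The equilibria of (1) do not depend on $\alpha_i$ or $\beta_i$. By Lemma 1, they are given by $x_i=x^\star$ and $(Lz^\star)_i=-\gamma\nabla f_i(x^\star)/r_i$, which determines $z^\star$ up to a constant vector. Thus mismatch introduces no bias, and only stability is at stake.

Associate with a gain pair the matrices
$$
K=\begin{bmatrix}\alpha&1\\-\beta&0\end{bmatrix},\qquad H=K^{-1}=\begin{bmatrix}0&-1/\beta\\1&\alpha/\beta\end{bmatrix},
$$
and write $K_i,H_i$ for those of agent $i$. In each of the $m$ coordinates, the linear subsystem of (1) is
$$
\Sigma:\quad\dot\eta_i=-K_i(L\eta)_i,\qquad\eta_i=(x_i,z_i)^\top .
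$$

A *network* is a digraph satisfying Assumption 2 together with a gain pair for each agent. A *mode* is a nonzero eigenvalue $s$ of $\Sigma$. Equivalently, $s\ne0$ and some complex $\eta\neq0$ satisfies
$$
-(L\eta)_i=sH_i\eta_i,\qquad i\in\mathcal V. \tag{2}
$$
The network is *stable* if every mode has $\operatorname{Re}s<0$, and *unstable* if some mode has $\operatorname{Re}s>0$.

**Lemma 2.**

*i) For a stable network and costs satisfying Assumption 1, there is $\gamma_0>0$ such that, for $0<\gamma<\gamma_0$, every trajectory of (1) converges exponentially to an equilibrium.*

*ii) For an unstable network, there are quadratic costs on $\mathbb R^2$ satisfying Assumption 1 with the following property. For every $\gamma>0$ and every uniform scaling of the weights, $x(t)$ is unbounded for almost every initial state.*

**Proof.** i) Let $A$ be the system matrix of $\Sigma$, and put $\bar H=\sum_ir_iH_i$. Then $\det\bar H=\sum_ir_i/\beta_i>0$ and $\bar He_1=H_ie_1=e_2$. The range of $A$ lies in $\mathcal X=\{\xi:\sum_ir_iH_i\xi_i=0\}$. Its kernel consists of the constant vectors, which meet $\mathcal X$ only in zero. Hence $A$ is Hurwitz on $\mathcal X$.

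Let $\tilde\eta$ be the deviation from an equilibrium. In each coordinate, set
$$
(\bar x,\bar z)^\top=\bar H^{-1}\sum\nolimits_ir_iH_i\tilde\eta_i,\qquad\xi_i=\tilde\eta_i-(\bar x,\bar z)^\top .
$$
Then $\xi\in\mathcal X$, $\dot{\bar z}=0$ and $\dot{\bar x}=-\gamma\sum_i\nabla f_i(x_i)$. Choose the free constant in $z^\star$ so that $\bar z=0$.

Let $V_0$ be the positive definite quadratic form on $\mathcal X$ whose derivative along $\dot\xi=A\xi$ is $-\|\xi\|^2$. By Assumption 1, there is $k_0>0$, independent of $\gamma$, such that along (1)
$$
\frac{\mathrm d}{\mathrm dt}\Big(\tfrac12\|\bar x\|^2+V_0(\xi)\Big)\le-\gamma\mu\|\bar x\|^2+2k_0\gamma\|\bar x\|\|\xi\|-(1-k_0\gamma)\|\xi\|^2 .
$$
The right side is negative definite for small $\gamma$.

ii) Take $f_i(x)=\frac12x_{(1)}^2+\frac12k_1b_ix_{(2)}^2$, where $k_1>0$, $b_1=-1$, and $b_i=2$ for $i\ge2$. An unstable network has $N\ge2$, so Assumption 1 holds.

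The two coordinates evolve independently, with matrices $A-\gamma B_1$ and $A-\gamma k_1B_2$. Here $B_1,B_2$ are diagonal, and $B_2$ has a negative entry. By continuity, $A-\gamma B_1$ has an eigenvalue with positive real part for all $\gamma$ in some interval $(0,\gamma_1]$. Since $(A-tB_2)/t\to-B_2$, the same is true of $A-tB_2$ for all $t\ge t_1$, for some $t_1>0$. Choosing $k_1=t_1/\gamma_1$ covers every $\gamma>0$.

A corresponding eigenvector has a nonzero $x$-part, because $sz_i=\beta_i(Lx)_i$. The initial states with bounded $x(t)$ therefore form a proper subspace. Finally, a uniform scaling of the weights amounts to rescaling time and $\gamma$. $\square$

**Remark 1.** If $L$ is symmetric and $\beta_i=\beta$, then any $\alpha_i>0$ give a stable network. Indeed, a mode satisfies
$$
\operatorname{Re}s\,(\beta x^*Lx+z^*Lz)=-\beta\sum\nolimits_i\alpha_i|(Lx)_i|^2,
$$
and $Lx=0$ would force $z=0$ and $x=0$. The failures with a common $\beta$ found below are thus caused by directed communication.

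## 4 Main results

We first characterize the sets of gains that work at every network size, and then quantify the effect of a small mismatch.

Both results use chains of agents. If agent $j$ listens only to agent $j+1$, with unit weight, then (2) reads $\eta_{j+1}=(I+sH_j)\eta_j$. For a list of $n\ge2$ gain pairs, define
$$
G(s)=(I+sH_n)\cdots(I+sH_1).
$$

**Lemma 3.** *Let $\operatorname{Re}s>0$, and let $g$ be an eigenvalue of $G(s)$.*

*i) If $|g|\le1$, then some directed ring that repeats the list periodically is unstable.*

*ii) If $Q\ge3$ and $g$ is interior to the convex hull of the $Q$th roots of unity, then some weight-balanced network of $Qn$ agents with gains from the list is unstable.*

**Proof.** i) As $t\to+\infty$, both eigenvalues of $G(s+t)$ tend to infinity. By continuity we may thus assume $|g|=1$. The leading coefficient of the polynomial $s\mapsto\det(G(s)-gI)$ does not depend on $g$, so its roots vary continuously with $g$. We may therefore also assume $g^Q=1$ for some $Q$, still with $\operatorname{Re}s>0$. An eigenvector of $G(s)$ then returns to itself after $Q$ repetitions of the list, which gives a solution of (2) on a ring.

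ii) Put $\zeta=e^{2\pi\mathrm i/Q}$, and write $g=\sum_{v\in\mathbb Z_Q}t_v\zeta^v$ with $t_v>0$ and $\sum_vt_v=1$. Take agents $(j,u)$ with $1\le j\le n$ and $u\in\mathbb Z_Q$, and give agent $(j,u)$ the $j$th gain pair. For $j<n$, it listens to $(j+1,u)$ with weight one. Agent $(n,u)$ listens to each $(1,u+v)$ with weight $t_v$.

This digraph is strongly connected and weight-balanced. If $G(s)w=gw$ and $w\neq0$, then $\eta_{(j,u)}=\zeta^u(I+sH_{j-1})\cdots(I+sH_1)w$ satisfies (2). $\square$

Our first theorem is a converse to the dissipativity argument of [1].

**Theorem 1.** *For a nonempty set $\mathcal S\subset(0,\infty)^2$, the following are equivalent.*

*i) Every network with gains in $\mathcal S$ is stable.*

*ii) No directed ring with gains in $\mathcal S$ is unstable.*

*iii) There are $p_2>0$ and $p_1\ge p_2^2$ such that*
$$
\alpha p_2-\beta=p_1\quad\text{for all }(\alpha,\beta)\in\mathcal S. \tag{3}
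$$

**Proof.** Clearly i) implies ii). For the other implications, note that
$$
P=\begin{bmatrix}p_1&p_2\\p_2&1\end{bmatrix}\quad\text{gives}\quad PK=\begin{bmatrix}\alpha p_1-\beta p_2&p_1\\\alpha p_2-\beta&p_2\end{bmatrix}.
$$
Thus (3) says exactly that $PK$ is symmetric for every pair in $\mathcal S$.

*iii) implies i).* Suppose first that $p_1>p_2^2$, so that $P\succ0$. The symmetric matrix $PK_i$ has determinant $\beta_i\det P>0$ and a positive diagonal entry. Hence $PK_i\succ0$, and $PH_i=P(PK_i)^{-1}P\succ0$. Equation (2) and $r^\top L=0$ give
$$
\operatorname{Re}s\sum_ir_i\eta_i^*PH_i\eta_i=-\frac12\sum_{i,j}r_ia_{ij}(\eta_i-\eta_j)^*P(\eta_i-\eta_j).
$$
Since $s\ne0$, the vector $\eta$ is not constant. Therefore $\operatorname{Re}s<0$.

If $p_1=p_2^2$, put $y=p_2x+z$. Then $\Sigma$ becomes
$$
\dot y=-p_2Ly,\qquad\dot x=-\operatorname{diag}\{\beta_i/p_2\}Lx-Ly .
$$
Both diagonal blocks are negatives of Laplacians of strongly connected digraphs, so Lemma 1 gives stability.

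*ii) implies iii).* By Lemma 3 i) and continuity, for every list from $\mathcal S$ and every $s$ with $\operatorname{Re}s\ge0$, both eigenvalues of $G(s)$ have modulus at least one.

Let $\mathcal T$ be the semigroup generated by the matrices $e^{\mathrm itH}$, where $t\ge0$ and $H$ comes from $\mathcal S$. Since $(I+\mathrm iH/k)^{\lfloor kt\rfloor}\to e^{\mathrm itH}$, the same eigenvalue bound holds on $\mathcal T$. Each $H$ has real trace, so the members of $\mathcal T$ have determinants of modulus one. All their eigenvalues therefore lie on the unit circle. In particular, each $K$ has real eigenvalues, that is, $\lambda^2-\alpha\lambda+\beta$ has positive real roots.

Suppose that the matrices $K$ share a complex eigenvector. It is not a multiple of $e_2$, so we may write it as $(1,-p_2)^\top$. The eigenvector equation gives $p_2^2-\alpha p_2+\beta=0$. Hence $p_2>0$, and (3) holds with $p_1=p_2^2$.

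Otherwise the complex span of $\mathcal T$, which is an algebra containing every $H$, has no invariant line. By Burnside's theorem [14], it equals $\mathbb C^{2\times2}$. Choose a basis $G_1,\dots,G_4$ from $\mathcal T$. Every $G\in\mathcal T$ satisfies $|\operatorname{tr}(GG_k)|\le2$ for each $k$, so $\mathcal T$ is bounded. Its closure is a compact semigroup of invertible matrices, and hence a compact group.

Averaging over this group gives a Hermitian $P\succ0$ with $G^*PG=P$ on $\mathcal T$. Differentiating along $e^{\mathrm itH}$ gives $PH=H^\top P$, or equivalently $K^\top P=PK$. Replace $P$ by its real part and scale it so that $P_{22}=1$. This yields (3) with $p_1>p_2^2$, and $p_2=(p_1+\beta)/\alpha>0$. $\square$

**Remark 2.** For $p_1>p_2^2$, the matrices $P$ and $PK$ are those of [1, Theorem 1], and our sufficiency proof adapts that storage function. The trace argument for boundedness is classical [14]. What Theorem 1 adds is that stability on rings alone forces (3).

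On the line (3), we have $\alpha^2-4\beta=(\alpha-2p_2)^2+4(p_1-p_2^2)$. So iii) says that $\mathcal S$ lies on a line avoiding the region $\alpha^2<4\beta$. No set with an interior point qualifies. Neither do two distinct pairs with the same $\beta$, however large their values of $\alpha$.

We next ask how many agents are needed for a small mismatch to matter. Fix positive nominal gains with $\alpha^2>4\beta$. Let $\lambda_1>\lambda_2>0$ be the eigenvalues of $K$, and define
$$
d=\lambda_1-\lambda_2=\sqrt{\alpha^2-4\beta},\qquad\nu=\frac{\lambda_2}d,\qquad\Psi(\varepsilon)=\min_{p\in\mathbb Z,\ q\in\mathbb N}\Big(q+\frac{|\nu-p/q|}{\varepsilon}\Big).
$$
With $\omega=\beta/d$, a direct computation gives
$$
\omega U^{-1}HU=D:=\operatorname{diag}\{\nu,\nu+1\},\qquad U=\begin{bmatrix}1&1\\-\lambda_2&-\lambda_1\end{bmatrix}. \tag{4}
$$
A long chain thus carries two waves, with frequencies proportional to $\nu$ and $\nu+1$. Mismatch couples them, and an unstable mode must fit both into a finite digraph. This is the source of the arithmetic in the next theorem.

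**Theorem 2.** *Let $\alpha,\beta>0$ and $\alpha^2>4\beta$. There are $c,C,\varepsilon_0>0$, depending only on $(\alpha,\beta)$, such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

*i) Every network with $N<c\,\Psi(\varepsilon)/\varepsilon$ and $|\alpha_i-\alpha|,|\beta_i-\beta|\le\varepsilon$ for all $i$ is stable.*

*ii) Some weight-balanced network with $N\le C\,\Psi(\varepsilon)/\varepsilon$, $\alpha_i\in\{\alpha-\varepsilon,\alpha+\varepsilon\}$ and $\beta_i=\beta$ is unstable.*

**Proof of i).** Suppose that there is a mode with $\operatorname{Re}s\ge0$. We follow its eigenvector along the Markov chain and count the agents visited. Throughout, $\varepsilon_0$ is taken small enough.

*Step 1: Normalization.* Conjugating and uniformly scaling the weights, we may assume $s=\omega\varsigma$ with $|\varsigma|=1$ and $\operatorname{Im}\varsigma\ge0$. Put $w_i=U^{-1}\eta_i=(w_i^1,w_i^2)^\top$. By (2) and (4),
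$$
-(Lw)_i=\varsigma(D+E_i)w_i,
$$
where the $E_i$ are real and $\|E_i\|\le C\varepsilon$. Normalize so that $\max_i\|w_i\|=\|w_o\|=1$ for some agent $o$. Define
$$
h_i=\min\{|w_i^1|,|w_i^2|\},\qquad\Gamma_i=\sum\nolimits_ja_{ij}\|w_j-w_i\|^2 .
$$

The symmetric part of $D+E_i$ is at least $\frac\nu2I$. Its skew part contributes at most $C\varepsilon|w_i^1||w_i^2|\le C\varepsilon h_i$ in modulus to $w_i^*(D+E_i)w_i$. Therefore
$$
\begin{aligned}
\sum\nolimits_ja_{ij}\big(\|w_j\|^2-\|w_i\|^2\big)&=\Gamma_i+2\operatorname{Re}\big[\varsigma\,w_i^*(D+E_i)w_i\big]\\
&\ge\Gamma_i+\nu\operatorname{Re}\varsigma\,\|w_i\|^2-C\varepsilon h_i .
\end{aligned} \tag{5}
$$
The left side is nonpositive at $o$. Hence $\operatorname{Re}\varsigma\le C\varepsilon$, so $|\varsigma-\mathrm i|\le C\varepsilon$, and
$$
\|(Lw)_i+\mathrm iDw_i\|\le C\varepsilon\quad\text{for all }i. \tag{6}
$$

Set $\sigma=\max\{h_o,\varepsilon\}\le1$ and $\delta=\varepsilon/\sigma\le1$. The definition of $\Psi$ gives $\Psi(\delta)\ge\sigma\Psi(\varepsilon)$. It thus suffices to prove
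$$
N\ge\frac{c\,\Psi(\delta)}{\varepsilon\sigma}. \tag{7}
$$

*Step 2: Estimates along the chain.* Start the chain at $X_0=o$, and put $W_t=e^{-\mathrm itD}w_{X_t}$. For $\mathcal I=[t,t']$, let $J(\mathcal I)$ be the sum of the squared norms of the jumps of $w_{X_\tau}$ at times $\tau\in(t,t']$. Let $\operatorname{osc}(\mathcal I)$ be the diameter of $\{W_\tau:\tau\in\mathcal I\}$.

By (6) and Dynkin's formula, $W_t$ is a martingale plus a drift of speed at most $C\varepsilon$. Doob's inequality gives
$$
\mathbb E\operatorname{osc}(\mathcal I)^2\le C\big(\mathbb EJ(\mathcal I)+\varepsilon^2|\mathcal I|^2\big). \tag{8}
$$

Let $T\le1/\delta$, so that $\varepsilon T\le\sigma$, and put $y=\mathbb EJ([0,T])=\mathbb E\int_0^T\Gamma_{X_t}\,\mathrm dt$. Apply Dynkin's formula to $\|w_{X_t}\|^2$, which starts at its maximum. By (5),
$$
y\le C\varepsilon\int_0^T\mathbb Eh_{X_t}\,\mathrm dt .
$$
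Since $h_{X_t}\le\sigma+\operatorname{osc}([0,T])$, inequality (8) yields $y\le C\varepsilon T(\sigma+\sqrt y)$. Hence $y\le C\varepsilon\sigma T$. Using (8) again, any subdivision of $[0,T]$ into consecutive closed intervals $\mathcal I_k$ satisfies
$$
\mathbb E\Big[J([0,T])+\operatorname{osc}([0,T])^2+\sum\nolimits_k\operatorname{osc}(\mathcal I_k)^2\Big]\le C\varepsilon\sigma T=C\sigma^2\delta T. \tag{9}
$$

*Step 3: A first count.* Suppose that a path visits $N(\mathcal I)$ distinct agents during $\mathcal I=[t,t']$. Let $\phi$ be a function on these agents whose jumps along the path are, in norm, at most $C$ times those of $w$. Erasing loops leaves a path from $X_t$ to $X_{t'}$ made of fewer than $N(\mathcal I)$ of the original jumps. By the Cauchy–Schwarz inequality,
$$
\|\phi(X_{t'})-\phi(X_t)\|^2\le C\,N(\mathcal I)\,J(\mathcal I). \tag{10}
$$

Take $\phi=w$ and $T=1/(\nu+1)\le1/\delta$. Since $\mathbb Ew_{X_T}=e^{\mathrm iTD}w_o+O(\varepsilon)$, we have $\mathbb E\|w_{X_T}-w_o\|^2\ge c$. Then (9) and (10) give $N\ge c/(\varepsilon\sigma)$.

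Let $\Lambda\ge2$ be a constant depending only on $(\alpha,\beta)$, to be fixed in Step 5. We have proved (7) when $\Psi(\delta)\le\Lambda$, so assume $\Psi(\delta)>\Lambda$. Since $\Psi(1)\le3/2$, this implies $\delta<1$. Thus $\sigma=h_o$, and both components of $w_o$ have modulus at least $\sigma$.

*Step 4: Choice of time scales.* Apply Dirichlet's theorem with $B=\Psi(\delta)/\Lambda$ to obtain coprime $p,q$, and put $\Delta=|\nu-p/q|$. Since $q\le\Psi(\delta)/2$ and $q+\Delta/\delta\ge\Psi(\delta)$, we have $\Delta/\delta\ge\Psi(\delta)/2$. Now set $T=1/(q\Delta)$. Then
$$
T\ge\frac{\Psi(\delta)}\Lambda\ge q,\qquad q^2\delta T=\frac{q\delta}\Delta\le\frac2\Lambda\le1. \tag{11}
$$
In particular, $T\le1/\delta$, and $t_*:=\max\{q,\delta/\Delta^2\}\le T$.

Divide $[0,T]$ into $n=\lfloor T/t_*\rfloor$ closed intervals $\mathcal I_k$ of equal length $\ell=T/n\ge t_*$. We record that
$$
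qn\ge\frac{qT}{2t_*}=\frac12\min\Big\{T,\frac\Delta\delta\Big\}\ge\frac{\Psi(\delta)}{2\Lambda}. \tag{12}
$$
Fix one path on which the random variable in (9) is at most its mean. The rest of the argument is deterministic.

*Step 5: Phases.* For $b\in\{1,2\}$ and $t\le T$, (9) and (11) give
$$
|W_t^b/W_0^b-1|\le C\sqrt{\delta T}\le\frac{C}{q\sqrt\Lambda},
$$
where $C$ does not depend on $\Lambda$. Using the principal argument, define
$$
\theta_t^b=\operatorname{Arg}w_o^b+D_{bb}\,t+\operatorname{Arg}(W_t^b/W_0^b),\qquad\chi_t=(p+q)\theta_t^1-p\,\theta_t^2 .
$$
Then $\theta_t^b$ is an argument of $w_{X_t}^b$. Since $|p|\le(\nu+1)q$, we can fix $\Lambda$ so large that, on $[0,T]$, we have $|W_t^b/W_0^b-1|\le\frac12$ and
$$
|\theta_t^b-\theta_0^b-D_{bb}\,t|\le\tfrac14\min\{1,\nu\},\qquad|\chi_t-\chi_0-(q\nu-p)t|\le\tfrac14. \tag{13}
$$

As $|q\nu-p|T=1$, the values of $\chi$ lie in an interval of length $3/2$, and $|\chi_T-\chi_0|\ge3/4$. The agent $X_t$ determines $\chi_t$ modulo $2\pi$. Consequently, *$\chi_t$ is a function of $X_t$ on all of $[0,T]$.*

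Suppose next that $X_t=X_{t'}$ and $|t-t'|\le q$. Then $\theta_t^b-\theta_{t'}^b=2\pi j_b$ with $j_b\in\mathbb Z$. The equality $\chi_t=\chi_{t'}$ gives $qj_1=p(j_2-j_1)$, so $q$ divides $j_2-j_1$. By (13), $2\pi|j_2-j_1|\le q+1<2\pi q$. Hence $j_1=j_2=0$. Consequently, *each $\theta_t^b$ is a function of $X_t$ on every interval of length $q$.*

*Step 6: Agents visited in one interval.* Choose $b$ with $|w_o^b|\ge1/\sqrt2$. The jumps of $\theta^b$ are then at most $C$ times those of $w$. On an interval $\mathcal I$ of length $q$, the phase $\theta^b$ advances by at least $\nu q/2$, by (13). Step 5 allows us to apply (10), which gives $N(\mathcal I)J(\mathcal I)\ge cq^2$.

Each $\mathcal I_k$ contains at least $\ell/(2q)$ nonoverlapping intervals of length $q$. One of them has $J(\mathcal I)\le2qJ(\mathcal I_k)/\ell$. Therefore
$$
N(\mathcal I_k)\ge\frac{c\,q\ell}{J(\mathcal I_k)}. \tag{14}
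$$

*Step 7: Many intervals visit disjoint sets of agents.* Let $Y_k$ be the smallest closed interval containing $\{\chi_t:t\in\mathcal I_k\}$. Its length is at most $1/n+Cq\operatorname{osc}(\mathcal I_k)/\sigma$. Since $\delta\le\Delta^2\ell$, we have $q^2\delta T\le\ell/T=1/n$. By (9),
$$
\sum\nolimits_k|Y_k|^2\le\frac2n+Cq^2\delta T\le\frac Cn .
$$

Consecutive $Y_k$ intersect, so their union is an interval of length at least $3/4$. Repeatedly select the longest remaining $Y_k$ and discard those that meet it. The selected intervals, indexed by $\mathcal K$, are disjoint, and their threefold dilations cover the union. Thus $\sum_{k\in\mathcal K}|Y_k|\ge1/4$, and the Cauchy–Schwarz inequality gives $|\mathcal K|\ge cn$.

Because $\chi_t$ is a function of $X_t$, the intervals $\mathcal I_k$ with $k\in\mathcal K$ visit disjoint sets of agents. By (14), the Cauchy–Schwarz inequality and (9),
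$$
N\ge cq\ell\sum_{k\in\mathcal K}\frac1{J(\mathcal I_k)}\ge\frac{cq\ell\,|\mathcal K|^2}{J([0,T])}\ge\frac{cq\ell n^2}{\varepsilon\sigma T}=\frac{cqn}{\varepsilon\sigma}.
$$
Together with (12), this proves (7). $\square$

**Proof of ii).** In the coordinates (4), the gains $(\alpha\pm\varepsilon,\beta)$ give the matrices $D\pm\varepsilon E$, where
$$
E=\frac1{d^2}\begin{bmatrix}-\lambda_2&-\lambda_1\\\lambda_2&\lambda_1\end{bmatrix}.
$$
Take a list of $k$ pairs $(\alpha+\varepsilon,\beta)$ followed by $k$ pairs $(\alpha-\varepsilon,\beta)$, and let $s_0=\mathrm i\pi\omega/k$. Uniformly in $\varepsilon\le\varepsilon_0$,
$$
U^{-1}G(s_0)U=e^{\mathrm i\pi(D-\varepsilon E)}e^{\mathrm i\pi(D+\varepsilon E)}+O(1/k).
$$
Since $e^{2\pi\mathrm iD}=e^{2\pi\mathrm i\nu}I$, variation of constants gives
$$
U^{-1}G(s_0)U=e^{2\pi\mathrm i\nu}(I+\varepsilon F)+O(\varepsilon^2+1/k),
$$
where
$$
F=\mathrm i\int_0^{2\pi}\operatorname{sgn}(\pi-t)\,e^{-\mathrm itD}Ee^{\mathrm itD}\,\mathrm dt=\frac4{d^2}\begin{bmatrix}0&\lambda_1\\\lambda_2&0\end{bmatrix}.
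$$

The eigenvalues of $F$ are $\pm\kappa$, with $\kappa=4\sqrt\beta/d^2$. Take $k=\lceil C_0/\varepsilon\rceil$, with $C_0$ large and $\varepsilon_0$ small. Gershgorin's theorem, applied in an eigenbasis of $F$, shows that $G(s_0)$ has an eigenvalue $g$ with
$$
|g-(1-\kappa\varepsilon)e^{2\pi\mathrm i\nu}|<\kappa\varepsilon/4 .
$$
By continuity, this remains true at some $s$ with $\operatorname{Re}s>0$. We may assume $\kappa\varepsilon\le1/2$. Then $|g|\le1-\kappa\varepsilon/2$, and an argument of $g$ is within $\kappa\varepsilon$ of $2\pi\nu$.

Let $p,q$ attain $\Psi(\varepsilon)$, and put $\Delta=|\nu-p/q|$. Let $Q$ be the least multiple of $q$ with $Q\ge8+16\pi\Delta/(\kappa\varepsilon)$, so that $Q\le C\Psi(\varepsilon)$. Since $e^{2\pi\mathrm ip/q}$ is a $Q$th root of unity, the angle $\varphi$ from $g$ to the nearest such root is at most $2\pi\Delta+\kappa\varepsilon$. Hence $\varphi\tan(\pi/Q)\le4\varphi/Q\le\kappa\varepsilon/2$, and
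$$
|g|\,\frac{\cos(\pi/Q-\varphi)}{\cos(\pi/Q)}\le\Big(1-\frac{\kappa\varepsilon}2\Big)\Big(1+\frac{\kappa\varepsilon}2\Big)<1 .
$$
This says that $g$ is interior to the convex hull of the $Q$th roots of unity. Lemma 3 ii) gives an unstable network with $2kQ\le C\Psi(\varepsilon)/\varepsilon$ agents. $\square$

Let $N^\star(\varepsilon)$ be the least size of a network that is not stable and has $|\alpha_i-\alpha|,|\beta_i-\beta|\le\varepsilon$ for all $i$. Theorem 2 gives $N^\star(\varepsilon)\asymp\Psi(\varepsilon)/\varepsilon$, which we can evaluate.

**Corollary 1.** *Fix $\alpha,\beta>0$ with $\alpha^2>4\beta$, and let $\varepsilon\to0$.*

*i) If $\nu$ is rational, then $N^\star(\varepsilon)\asymp\varepsilon^{-1}$.*

*ii) If $\nu$ is badly approximable, then $N^\star(\varepsilon)\asymp\varepsilon^{-4/3}$.*

*iii) For almost every such pair $(\alpha,\beta)$, $N^\star(\varepsilon)=\varepsilon^{-4/3+o(1)}$.*

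*For rational $\alpha$ and $\beta$, case i) applies when $\alpha^2-4\beta$ is the square of a rational number, and case ii) applies otherwise.*

**Proof.** If $\nu=p/q$, then $1\le\Psi\le q$, which gives i).

Suppose that $|q\nu-p|\ge cq^{-\tau}$ for all $p,q$, where $\tau\ge1$ and constants may now depend on $\tau$. Then
$$
\Psi(\varepsilon)\ge\min_q\big(q+cq^{-1-\tau}/\varepsilon\big)\ge c\,\varepsilon^{-1/(2+\tau)} .
$$
Dirichlet's theorem with $B=\varepsilon^{-1/3}$ gives $q\le B$ and $|q\nu-p|\le1/B$, which forces $q\ge cB^{1/\tau}$. Hence
$$
\Psi(\varepsilon)\le B+\frac1{qB\varepsilon}\le CB^{2-1/\tau}.
$$
Taking $\tau=1$ proves ii). Letting $\tau\downarrow1$ proves iii), since $\nu$ is a smooth function of $\alpha^2/\beta$ with nonzero derivative. For rational gains, $\nu=\alpha/(2d)-1/2$ is rational when $d$ is rational, and is a quadratic irrational otherwise. $\square$

**Remark 3.** Nominal gains with rational $\nu$ are dense. Hence no size guarantee that is uniform over an open set of nominal gains can exceed order $1/\varepsilon$, whether it comes from a storage function, a phase condition or any other method. By Corollary 1, such a guarantee is conservative by an unbounded factor at almost every nominal pair in that set.

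**Remark 4.** The periodic gain pattern in Theorem 2 ii) is a spatial form of classical parametric resonance [15]. That arithmetic restricts the eigenvalues of a finite stochastic matrix goes back to Dmitriev and Dynkin [16] and Karpelevič [17]; see also [18]. This work suggested closing the chains through a stochastic matrix in Lemma 3 ii). Those theorems do not directly give Theorem 2 i), which concerns two coupled waves with coefficients that vary arbitrarily between agents.

## 5 Numerical examples

The following examples are direct calculations. They start from the gains $(5,1)$ used in the simulations of [1].

We first mix $(5,1)$ with a second pair. A line through $(5,1)$ satisfies Theorem 1 iii) exactly when its slope lies between $(5-\sqrt{21})/2$ and $(5+\sqrt{21})/2$, inclusive. Thus $(5,1)$ and $(6,2)$ can be mixed freely on every strongly connected digraph, with $p_2=1$ and $p_1=4$. In contrast, some directed ring with gains $(5,1)$ and $(6,1)$ is unstable, although $(6,1)$ satisfies $\alpha^2>4\beta$ by a wider margin than $(6,2)$.

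A large mismatch can destabilize a very small network. Take the list $(5,1)$, $(5000,10^6)$, $(5000,10^6)$, in which every pair has $\alpha^2=25\beta$. Then
$$
G(20)=\begin{bmatrix}1&-2\cdot10^{-5}\\20&1.1\end{bmatrix}^2\begin{bmatrix}1&-20\\20&101\end{bmatrix}
$$
has trace $-716.83164$ and determinant $501\cdot1.1004^2<607$. So $\det(G(20)+I)<0$, whereas $\det(G(0)+I)=4$. Hence $-1$ is an eigenvalue of $G(s)$ for some $s\in(0,20)$, and the six-agent ring that repeats this list twice is unstable.

Finally, we compare two nominal designs. For $(5,4)$, we have $\nu=1/3$ and $N^\star(\varepsilon)\asymp\varepsilon^{-1}$. For $(5,1)$, we have $\nu=5/(2\sqrt{21})-1/2$ and $N^\star(\varepsilon)\asymp\varepsilon^{-4/3}$. As $N\to\infty$, the mismatch tolerated by all networks of at most $N$ agents therefore has order $N^{-1}$ for the first design and $N^{-3/4}$ for the second.

## 6 Conclusion

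We determined how far the convergence guarantee of [1] extends to unequal proportional and integral gains. It holds over all strongly connected digraphs exactly when the gain pairs satisfy one equality $\alpha p_2-\beta=p_1$ with $p_2>0$ and $p_1\ge p_2^2$. Near fixed nominal gains with $\alpha^2>4\beta$, a small mismatch $\varepsilon$ is tolerated up to a network size of order $\Psi(\varepsilon)/\varepsilon$, and a weight-balanced example shows that this order cannot be improved. We did not optimize the constants, and the largest admissible gradient gain under mismatch remains to be found.
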